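# Critic Error in Policy Gradient for Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The actor-critic algorithm of Tamar, Chow, Ghavamzadeh and Mannor for dynamic coherent risk comes with an $O(\Delta)$ bound on the gradient error, where $\Delta$ is the sup-norm error of the critic. The constant in that bound depends on the instance. We determine what can be guaranteed uniformly over finite MDPs and smooth policies, with unlimited samples and with the error averaged over an interval of policy parameters.

For every law-invariant coherent risk measure other than the mean and the worst case, the error can be of order $\sqrt\Delta$. This order is optimal for mean-semideviation. For CVaR at level $\alpha$ and discount $\gamma$, the optimal exponent of $\Delta$ is $\min\{1/2,\ \log\gamma/\log(\alpha\gamma)\}$. More generally, we find the optimal exponent for every spectral risk measure whose spectrum lies in some $L^q$ with $q>1$. It is determined by a Rényi dimension of the measure that mixes the CVaR levels, at an order set by the discount. No single rate holds for all law-invariant coherent risk measures. The lower bounds use the algorithm's own linear critic, with features that merge just two states.

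## 1 Introduction

Actor-critic methods make policy gradient practical in large Markov decision processes (MDPs) by replacing the value function with an approximation [2, 3]. For the expected cost, the price is modest. A critic with error $\Delta$ biases the gradient by $O(\Delta)$, however many states there are.

Tamar et al. [1] extended these methods to dynamic Markov coherent risk [4, 5]. Here the critic has a second job: it selects the worst-case transition probabilities along which the gradient is accumulated. This selection is discontinuous, since two states of nearly equal value can receive very different weights. Theorem E.5 of [1] nevertheless bounds the gradient error by $O(\Delta)$. Its constant comes from the inverse of a sensitivity matrix for the particular MDP and policy. It therefore does not say how accurate a critic must be in a large problem, or while the policy moves.

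In this work we study the error uniformly over MDPs. No uniform bound is possible at an individual parameter, so we average over an interval of parameters. Our results are as follows.

- For spectral risk measures with spectrum in some $L^q$, $q>1$, we find the exact exponent of $\Delta$ (Theorem 4.1). For CVaR with $\alpha=0.1$ and $\gamma=0.99$, it is about $1/230$.
- For all law-invariant coherent risk measures except the mean and the worst case, we prove a lower bound of order $\sqrt\Delta$. We match it for mean-semideviation (Theorem 4.2).
- We construct law-invariant coherent risk measures, arbitrarily close to the mean, that violate any prescribed rate (Theorem 4.3).
- For CVaR, we construct MDPs with an affine objective in which an accurate critic makes the actor return exactly minus the gradient, at all but finitely many parameters in the interval (Proposition 5.1).

**Related Work.** The closest result is Theorem E.5 of [1]. Huang et al. [6] showed that the same objective has suboptimal stationary points, which is a difficulty that persists with an exact critic. Further actor-critic methods for dynamic risk appear in [7, 8, 9]. We know of no earlier sharp bound on the gradient error caused by their critics.

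Inexact worst-case computations are well understood when the objective is a maximum of uniformly smooth functions over a fixed set. Such objectives are weakly convex, and an inner error $\Delta$ costs order $\sqrt\Delta$ in stationarity [10]. Wang, Ho and Petrik [11] use this structure for robust MDPs. In [1], however, the risk envelope moves with the policy. For CVaR the objective then has both convex and concave kinks, so it need not be weakly convex. The exponents below $1/2$ come from the accumulation of concave kinks over time.

Our proofs use several known ideas. Averaging second differences over a random point is used by Lee, Sidford and Vempala [12] to obtain subgradients from approximate values of a convex function. One construction uses the method of types [13]. The function $\tau$ below is the $L^p$-spectrum of multifractal analysis [14].

## 2 Preliminaries

We consider finite MDPs with state costs $\ell(x)\in[-1,1]$, initial state $x_0$ and discount $\gamma\in(0,1)$. We put $B=1/(1-\gamma)$. The policy $\mu_\theta$ has a scalar parameter; vector parameters are discussed in Section 3. A dot denotes $d/d\theta$, and $\|\cdot\|$ is the sup norm over states.

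**Assumption 2.1.** Each function $\theta\mapsto\log\mu_\theta(a|x)$ is $C^2$ on $\mathbb R$, with first and second derivatives bounded by $1$ in absolute value.

Other bounds reduce to this one by rescaling $\theta$. The kernel $P_\theta(y|x)=\sum_a\mu_\theta(a|x)P(y|x,a)$ then satisfies
$$|\dot P_\theta|\le P_\theta,\qquad |\ddot P_\theta|\le 2P_\theta. \tag{1}$$

### 2.1 Coherent Risk Measures

We write $\rho(W;P)$ for the risk of a cost $W$ under a distribution $P$, and $PW$ for its mean. A coherent risk measure has the form $\rho(W;P)=\max_{Q\in\mathcal U(P)}QW$, where the risk envelope $\mathcal U(P)$ is a compact convex set of distributions $Q=\xi P$ [15].

A *spectral* risk measure [16] is a mixture $\int\mathrm{CVaR}_\alpha\,\nu(d\alpha)$, where $\nu$ is a probability measure on $(0,1]$. For $\|W\|\le B$,
$$\rho(W;P)=-B+\int_{-B}^{B}g\big(P(W>v)\big)\,dv,\qquad g(u)=\int\min\{u/\alpha,1\}\,\nu(d\alpha). \tag{2}$$
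The *distortion* $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. Its derivative $\varphi=g'$ is the *spectrum*.

By a *law-invariant* coherent risk measure we mean one defined on all bounded laws. By Kusuoka's theorem [17, 18], each is a supremum of functionals of the form (2) with concave distortions, which may now jump at $0$. The *worst case* is the maximum of $W$ over the support of $P$.

### 2.2 Dynamic Risk Measures

The Markov coherent risk of the policy is $V_\theta(x_0)$, where $V_\theta$ is the unique fixed point of the sup-norm contraction
$$(T_\theta W)(x)=\ell(x)+\gamma\,\rho\big(W;P_\theta(\cdot|x)\big).$$
In particular, $\|V_\theta\|\le B$.

The critic of [1] is the solution of $U=\Pi_\theta T_\theta U$. Here $\Pi_\theta$ is the orthogonal projection onto the span of fixed features, weighted by the stationary distribution of $P_\theta$. We call this solution the *TD critic*. If the features are the indicators of a partition, then $\Pi_\theta T_\theta$ is a sup-norm contraction, as in state aggregation [19]. In that case the TD critic exists and is unique for every $\rho$ and $\gamma$.

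## 3 Problem Formulation

Given a critic $U$, the actor chooses at each state
$$Q(\cdot|x)\in\arg\max_{Q'\in\mathcal U(P_\theta(\cdot|x))}Q'U,\qquad b(x)=\frac{\partial}{\partial s}\rho\big(U;P_s(\cdot|x)\big)\Big|_{s=\theta}.$$
It returns $G_\theta(x_0)$, where
$$G_\theta=\gamma b+\gamma QG_\theta=\sum_{t\ge0}\gamma^{t+1}Q^tb. \tag{3}$$
This is the actor of [1] with unlimited samples. There, $b$ is evaluated through a Lagrangian saddle point; we use the derivative itself. (For the printed formulas to equal this derivative, the multipliers in Theorem 5.2 of [1] need a factor $\gamma$, and the constraint derivatives should not be weighted by $\xi$. In Proposition 4.3 of [1], the term quadratic in $Z-\mathbb EZ$ needs a factor $1/2$.)

At a single $\theta$, two equally likely successors can have values within $\Delta$ of each other and derivatives that differ by a constant. A critic that reverses their order then changes (3) by a constant. We therefore study
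$$\mathcal E(\Delta)=\sup\int_0^1\big|G_\theta(x_0)-\dot V_\theta(x_0)\big|\,d\theta,\qquad 0<\Delta\le1.$$
Here $\rho$ and $\gamma$ are fixed. The supremum is over finite MDPs, policies satisfying Assumption 2.1, and measurable choices of critics and maximizers with $\|U_\theta-V_\theta\|\le\Delta$ on $[0,1]$. We require the derivatives involved to exist for almost every $\theta$. This is automatic for spectral measures and mean-semideviation. For the mean, $Q=P_\theta$ and $\mathcal E(\Delta)\le B\Delta$.

This quantity also controls a perturbed actor with parameter in $\mathbb R^K$. Suppose Assumption 2.1 holds along every unit-speed line, and let $\theta\sim\mathcal N(\theta_0,s^2I)$. Condition on the component of $\theta$ orthogonal to a unit vector, and split the remaining line into unit intervals. This gives
$$\big\|\mathbb E[G_\theta(x_0)-\nabla V_\theta(x_0)]\big\|_2\le(1+1/s)\,\mathcal E(\Delta),$$
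with no dependence on $K$.

Our upper bounds cover arbitrary critics. **Every lower bound in Section 4 holds in a stronger form.** It bounds the signed integral of $G_\theta(x_0)-\dot V_\theta(x_0)$, for every choice of maximizers. The MDP has two actions and an irreducible chain. The critic is the TD critic for features that merge one pair of states and represent all other states individually.

Throughout, $c$ and $C$ are positive constants that may depend on $\rho$, $\gamma$ and the exponents under discussion. They never depend on the MDP, the policy or $\Delta$.

## 4 Gradient Error for Dynamic Risk

Let $\rho$ be a spectral risk measure other than the mean, with $\varphi\in L^q(0,1)$ for some $q>1$. Two quantities determine the error.

The first measures how strongly repeated reweighting can amplify rare states. Define
$$\Lambda_p=\|\varphi\|_{L^{p/(p-1)}},\qquad p_*=\inf\{p\ge1:\gamma\Lambda_p<1\}.$$
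Since $\Lambda_p$ decreases to $1$ as $p\to\infty$, the number $p_*$ is finite.

The second measures how concentrated the CVaR levels are. Let $\sigma(z)=1/(1+e^{-z})$. Let $m$ be the image of the measure $(1-\alpha)\nu(d\alpha)$ on $(0,1)$ under $\sigma^{-1}$. It is a nonzero measure on $\mathbb R$ of mass at most $1$. For $p\ge1$, define
$$S_p(h)=\sum_{j\in\mathbb Z}m\big([jh,(j+1)h)\big)^p,\qquad \tau(p)=\liminf_{h\downarrow0}\frac{\log S_p(h)}{\log h}.$$
For $p>1$, the ratio $\tau(p)/(p-1)$ is the lower Rényi dimension of $m$ of order $p$.

**Theorem 4.1.** *Let $\rho$ be a spectral risk measure other than the mean, with $\varphi\in L^q$ for some $q>1$. Put*
$$\beta=\frac{1+\tau(p_*)}{1+p_*+\tau(p_*)}.$$
*For every $\varepsilon>0$, the following hold.*

1. *$\mathcal E(\Delta)\le C\Delta^{\beta-\varepsilon}$ for all $\Delta\le1$.*
2. *$\mathcal E(\Delta)\ge\Delta^{\beta+\varepsilon}$ along a sequence $\Delta\to0$. If $\nu$ has an atom in $(0,1)$, this holds for all small $\Delta$.*

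*If $\gamma\|\varphi\|_\infty<1$, then $\mathcal E(\Delta)=\Theta(\sqrt\Delta)$. The lower bounds use softmax policies whose logits are affine in $\theta$.*

The condition $\gamma\|\varphi\|_\infty<1$ is Assumption E.2 of [1], imposed uniformly over MDPs. In [1] it serves to make the critic converge. Theorem 4.1 shows that it also protects the actor, at the rate $\sqrt\Delta$.

The proofs are in the appendices. For the upper bound, we show that the concave kinks created at any one state have bounded total size along a unit interval of policies. The function $\tau$ turns this into an $L^p$ estimate, and $p_*$ is the threshold above which that estimate survives the reweighting. For the lower bound, a deep tree collects kinks from many states into a sawtooth whose height is at most $\Delta$. The critic then favors a state precisely when its value is rising.

### 4.1 Example 1: CVaR and Its Mixtures

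For $\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, we have $\Lambda_p=\alpha^{-1/p}$ and $\tau\equiv0$. Hence
$$\beta=\min\Big\{\frac12,\ \frac{\log\gamma}{\log(\alpha\gamma)}\Big\}. \tag{4}$$
The transition is at $\gamma=\alpha$, and the exponent tends to $0$ as $\gamma\to1$. More generally, any atom of $\nu$ in $(0,1)$ gives $\beta=1/(1+p_*)$.

Spreading the levels removes this deterioration. If $m$ has a bounded density, then $\tau(p)=p-1$ and $\beta=1/2$ for every discount. This applies to $g(u)=u^k$ with $0<k<1$.

Intermediate behavior also occurs. If $m$ is a multiple of the middle-thirds Cantor measure, then $\tau(p)=(p-1)D$ with $D=\log2/\log3$. In that case $\beta\to D/(1+D)$ as $\gamma\to1$.

### 4.2 Example 2: Mean-Semideviation

The mean-semideviation is $\rho(W;P)=PW+\kappa\big(P(W-PW)_+^2\big)^{1/2}$, with $\kappa\in(0,1]$. It attains the best rate available to a law-invariant coherent measure other than the two degenerate ones.

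**Theorem 4.2.** *Let $\gamma\in(0,1)$.*

1. *For mean-semideviation, $\mathcal E(\Delta)\le C\sqrt\Delta$.*
2. *For every law-invariant coherent risk measure other than the mean and the worst case, $\mathcal E(\Delta)\ge c\sqrt\Delta$ for all small $\Delta$.*

### 4.3 General Coherent Risk Measures

Without further structure there is no rate, even when Assumption E.2 of [1] holds.

**Theorem 4.3.** *Let $\gamma,\kappa\in(0,1)$, and let $\omega$ be a positive function with $\omega(\Delta)\to0$ as $\Delta\to0$. There is a law-invariant coherent risk measure whose envelope densities satisfy $|\xi-1|\le\kappa$ and for which*
$$\limsup_{\Delta\to0}\ \mathcal E(\Delta)/\omega(\Delta)=\infty.$$

This measure is a supremum of infinitely many mean-CVaR mixtures. We do not claim that it has the smooth constraint description in Assumption 2.2 of [1].

## 5 Illustration

The bias can reverse the direction of learning, even when the objective is affine.

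**Proposition 5.1.** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, let $\beta$ be given by (4), and let $\varepsilon>0$. For all small $\Delta$ there are a finite irreducible MDP, a policy satisfying Assumption 2.1, features merging two pairs of states, and a number $s\ge\Delta^{\beta+\varepsilon}$ with the following properties on $[0,1]$.*

- *The TD critic has error at most $\Delta$.*
- *$V_\theta(x_0)=V_0(x_0)-s\theta$.*
- *$G_\theta(x_0)=+s$ for all but finitely many $\theta$.*

From almost every starting point, projected descent on $[0,1]$ with a fixed step size therefore reaches $\theta=0$. This is the worst policy in the interval.

## 6 Conclusion

The accuracy required of a critic depends strongly on the risk measure. For mean-semideviation, the averaged gradient error is of order $\sqrt\Delta$ at every discount. For CVaR, its exponent vanishes as the horizon grows. Replacing the single CVaR level by a bounded density on a small interval of levels restores the exponent $1/2$.

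These are worst-case statements. In the constructions with exponent below $1/2$, the number of states grows as $\Delta\to0$. We have not determined the subpolynomial factors in Theorem 4.1, or the effect of a finite sample budget.

## A Proofs of the Upper Bounds

We first record two facts that are used in both appendices.

Hölder's inequality on a bounded interval of positive $m$-measure gives $ch^{p-1}\le S_p(h)\le1$ for $h\le1$. Hence $0\le\tau(p)\le p-1$. Also, $\tau$ is a lower limit of concave functions of $p$, so it is concave. It follows that
$$a(p)=\frac{1+\tau(p)}p\in[1/p,1]$$
is continuous on $[1,\infty)$. In this notation, $\beta=a(p_*)/(1+a(p_*))$.

Next, put $\Gamma=g\circ\sigma$. This function is $1$-Lipschitz, and in the sense of distributions
$$\Gamma''=k(z)\,dz-m,\qquad |k|\le1. \tag{5}$$
Indeed, for $\mathrm{CVaR}_\alpha$ we have $\Gamma=\min\{\sigma/\alpha,1\}$. Its slope drops by $1-\alpha$ at $\sigma^{-1}(\alpha)$, and $|\sigma'|,|\sigma''|\le\sigma$. The general case follows by integrating against $\nu$.

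### A.1 Estimates at One State

Fix a state $x$. Write $P_s=P_s(\cdot|x)$ and $F_s(W)=\rho(W;P_s)$.

**Lemma A.1.** *For every spectral risk measure,*
$$|F_s(W)-F_t(W)-F_s(W')+F_t(W')|\le2|s-t|\,\|W-W'\|. \tag{6}$$
*If $\|W\|\le B$, then $s\mapsto F_s(W)-2Bs^2$ is concave.*

*Proof.* Both statements survive uniform limits of $g$. Using Bernstein polynomials, we may therefore assume that $g$ is smooth.

Consider the cone $W(y_1)\ge\dots\ge W(y_n)$, and put $u_j=P_s\{y_1,\dots,y_j\}$. On this cone $\partial_sF_s(W)$ is linear in $W$, with coefficients $g'(u_j)\dot u_j-g'(u_{j-1})\dot u_{j-1}$. By (1), their absolute values sum to at most
$$\sum_jg'(u_j)(u_j-u_{j-1})+\sum_ju_{j-1}\big(g'(u_{j-1})-g'(u_j)\big).$$
The first sum is at most $1$ by concavity. Summation by parts shows that the second equals the first minus $g'(1)$. Since $\partial_sF_s$ is continuous in $W$, it is $2$-Lipschitz in $W$. Integrating in $s$ gives (6).

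For $u=P_s(W>v)$, we have $\partial_s^2\,g(u)\le g'(u)\ddot u\le2ug'(u)\le2$. The second statement now follows from (2). ∎

Taking $W'=0$ in (6) and using the Bellman equation shows that $\theta\mapsto V_\theta$ is $L$-Lipschitz, with $L=2B^2$.

Call $\theta$ *regular* if all the functions $s\mapsto g(P_s(S|x))$, for states $x$ and sets of states $S$, are differentiable at $\theta$. These are finitely many Lipschitz functions, so almost every $\theta$ is regular. At a regular point, $\partial_sF_s(W)$ exists for every $W$.

Let $W_\theta$ be any $L$-Lipschitz family with $\|W_\theta\|\le B$. For regular $\theta$ and $|h|\le1$, define the linearization error
$$r_h(\theta)=h\,\partial_sF_s(W_\theta)\big|_{s=\theta}-F_{\theta+h}(W_\theta)+F_\theta(W_\theta).$$

**Lemma A.2.** *For every spectral risk measure, $\int_0^1|r_h|\,d\theta\le Ch^2$, where $C$ depends only on $B$.*

*Proof.* Let $h>0$. By Lemma A.1, $r_{\pm h}\ge-2Bh^2$. It therefore suffices to bound $\int_0^1(r_h+r_{-h})$ from above.

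Put $A(\theta)=F_{\theta+h}(W_\theta)-F_\theta(W_\theta)$. By (6), $|A|\le2Bh$ and
$$r_h(\theta)+r_{-h}(\theta)=F_\theta(W_\theta)-F_{\theta-h}(W_\theta)-A(\theta)\le A(\theta-h)-A(\theta)+2Lh^2.$$
The integral of the right side telescopes, and is at most $(4B+2L)h^2$. ∎

**Lemma A.3.** *For $p\ge1$ and $0<h\le1$,*
$$\int_0^1|r_{\pm h}|^p\,d\theta\le C\big(h^{2p}+h^{p+1}S_p(h)\big).$$

*Proof.* We treat $r_h$; the other sign is identical. For a finite measure $\lambda$, define
$$J_\lambda(z,\eta)=\int_{\zeta\text{ strictly between }z\text{ and }z+\eta}|z+\eta-\zeta|\,\lambda(d\zeta).$$

Fix a regular $\theta$ and a level $v$, and let $S=\{W_\theta>v\}$. If $P_\theta(S)\in\{0,1\}$, then $P_s(S)$ is constant in $s$, and we omit this level. Otherwise let $z(s)=\sigma^{-1}(P_s(S))$. By (1), $|\dot z|\le2$ and $|\ddot z|\le5$. Put $z_v=z(\theta)$ and $\eta_v=h\dot z(\theta)$.

By regularity, either $\eta_v=0$ or $\Gamma$ is differentiable at $z_v$. Taylor's formula, (5) and (2) give
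$$r_h(\theta)=\int_{-B}^BJ_m(z_v,\eta_v)\,dv+O(Bh^2), \tag{7}$$
with an absolute implied constant.

We claim that, uniformly in $\zeta\in\mathbb R$,
$$\int_0^1\!\!\int_{-B}^BJ_{\delta_\zeta}(z_v,\eta_v)\,dv\,d\theta\le Ch^2. \tag{8}$$
For $\zeta\le0$, apply (7) and Lemma A.2 to the same family $W_\theta$, but with the risk measure $\mathrm{CVaR}_{\sigma(\zeta)}$. Its measure $m$ is $(1-\sigma(\zeta))\delta_\zeta$, and $1-\sigma(\zeta)\ge1/2$. This proves (8) for $\zeta\le0$. Replacing $W_\theta$ by $-W_\theta$ and $v$ by $-v$ replaces $(z_v,\eta_v)$ by $(-z_v,-\eta_v)$, for almost every $v$. This gives the case $\zeta>0$.

Now define $\tilde m(d\zeta)=m([\zeta-2h,\zeta+2h])^{p-1}m(d\zeta)$. Since $|\eta_v|\le2h$,
$$J_m(z_v,\eta_v)^p\le(2h)^{p-1}J_{\tilde m}(z_v,\eta_v).$$
The interval $[\zeta-2h,\zeta+2h]$ lies in the five grid cells centered on the cell of $\zeta$. Hence $\tilde m(\mathbb R)\le5^pS_p(h)$. Apply Hölder's inequality in $v$ to (7), and integrate (8) against $\tilde m$. This gives the lemma. ∎

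### A.2 Proof of the Upper Bounds in Theorem 4.1

Fix $p$ with $\gamma\Lambda_p<1$. Take $W_\theta=V_\theta$, and regard $r_h$ as a function of the state as well as of $\theta$. For regular $\theta$ and $|h|\le1$, we have at each state
$$\begin{aligned}
F_{\theta+h}(V_{\theta+h})&\ge F_\theta(V_{\theta+h})+F_{\theta+h}(V_\theta)-F_\theta(V_\theta)-2Lh^2,\\
F_\theta(V_{\theta+h})-F_\theta(V_\theta)&\ge Q(V_{\theta+h}-V_\theta)-2\Delta,\\
F_{\theta+h}(V_\theta)-F_\theta(V_\theta)&\ge hb-2|h|\Delta-r_h.
\end{aligned}$$
The first and third lines follow from (6). The second holds because $Q$ is feasible and is $2\Delta$-optimal for $V_\theta$.

By (3), the vector $D_h=V_{\theta+h}-V_\theta-hG_\theta$ therefore satisfies
$$D_h\ge\gamma QD_h-C(\Delta+h^2)-|r_h|. \tag{9}$$
For $f\ge0$, Hölder's inequality gives $Qf\le\rho(f;P_\theta)\le\Lambda_p(P_\theta f^p)^{1/p}$ at each state. Iterating (9), we obtain $D_h(x_0)\ge-e_h(\theta)$, where
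$$e_h(\theta)=C(\Delta+h^2)+\sum_{t\ge0}(\gamma\Lambda_p)^t\big(P_\theta^t|r_h|^p(x_0)\big)^{1/p}.$$
Using both signs of $h$, and suppressing $x_0$, we get for $h>0$
$$\frac{V_\theta-V_{\theta-h}-e_{-h}}h\le G_\theta\le\frac{V_{\theta+h}-V_\theta+e_h}h. \tag{10}$$

For the exact critic we may take $\Delta=0$, and then $e_{\pm h}=o(h)$ at each regular $\theta$. Thus the actor with the exact critic returns $\dot V_\theta$ almost everywhere. Consequently $\dot V_\theta$ also lies in the interval (10), and
$$|G_\theta-\dot V_\theta|\le\big(V_{\theta+h}-2V_\theta+V_{\theta-h}+e_h+e_{-h}\big)/h. \tag{11}$$
The integral of the second difference over $[0,1]$ telescopes, and is at most $2Lh^2$.

It remains to integrate $e_h$. By (1), $P_\theta^t\le e^{t|\theta-\theta'|}P_{\theta'}^t$. Splitting $[0,1]$ into $t+1$ equal intervals therefore gives
$$\int_0^1P_\theta^t|r_h|^p(x_0)\,d\theta\le e\,(t+1)\max_y\int_0^1|r_h(\theta,y)|^p\,d\theta.$$
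The series $\sum_t(\gamma\Lambda_p)^t(t+1)^{1/p}$ converges. Jensen's inequality, Lemma A.3 and (11) now yield
$$\mathcal E(\Delta)\le C\Big(\Delta/h+h+\big(hS_p(h)\big)^{1/p}\Big). \tag{12}$$

For $0<a'<a(p)$, the last two terms are $O(h^{a'})$. Taking $h=\Delta^{1/(1+a')}$ gives $\mathcal E(\Delta)\le C\Delta^{a'/(1+a')}$. Part 1 follows by taking $p>p_*$ close to $p_*$ and $a'$ close to $a(p)$.

If $\gamma\|\varphi\|_\infty<1$, take $p=1$ and $h=\sqrt\Delta$ in (12). ∎

### A.3 Proof of Theorem 4.2, Part 1

The derivative $b$ always exists. Indeed, either $U$ is constant on the support of $P_\theta$, or $s\mapsto P_s(U-P_sU)_+^2$ is positive and $C^1$.

The envelope consists of the distributions $P\cdot(1+\kappa(\eta-P\eta))$ with $\eta\ge0$ and $P\eta^2\le1$ [15]. Represent the actor's choice $Q$ in this way at $P=P_\theta$. Define
$$\eta_s=\eta\,\big(P_\theta\eta^2/P_s\eta^2\big)^{1/2},\qquad Q_s=P_s\cdot\big(1+\kappa(\eta_s-P_s\eta_s)\big),$$
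with $\eta_s=0$ if $P_\theta\eta^2=0$. Then $Q_s\in\mathcal U(P_s)$ and $Q_\theta=Q$.

By (1), the first two derivatives of $\eta_s$ are bounded pointwise by an absolute multiple of $\eta_s$. Also, $P_s\eta_s\le1$. Hence the first two derivatives of $Q_s$ have $\ell_1$ norm bounded by an absolute constant. Applying this construction to a maximizer for an arbitrary $W$ shows that $|F_s(W)-F_\theta(W)|\le C|s-\theta|\|W\|$. Thus $V_\theta$ is $C$-Lipschitz.

Since $F_s(U)\ge Q_sU$, with equality at $s=\theta$, we have $b=\dot Q_\theta U$. Therefore
$$F_{\theta+h}(V_{\theta+h})\ge Q_{\theta+h}V_{\theta+h}\ge QV_{\theta+h}+hb-C(h^2+|h|\Delta).$$
Together with $F_\theta(V_\theta)\le QV_\theta+2\Delta$, this gives (9) without the term $r_h$. The argument leading to (11) then gives $\mathcal E(\Delta)\le C(\Delta/h+h)$. Take $h=\sqrt\Delta$. ∎

## B Proofs of the Lower Bounds

For any law-invariant coherent $\rho$, let $g(u)$ be the risk of a Bernoulli$(u)$ cost. Put $\Gamma=g\circ\sigma$ and $w=g(1/2)$. For spectral measures this agrees with our earlier notation.

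By Kusuoka's theorem, $g$ is nondecreasing and $g(u)/u$ is nonincreasing, so $\Gamma$ is $1$-Lipschitz. Moreover, $w>1/2$ unless $\rho$ is the mean, which we exclude from now on. Two equally likely costs $y,y'$ have risk
$$\tfrac12(y+y')+(w-\tfrac12)|y-y'|. \tag{13}$$

### B.1 From Oscillation to Bias

A *tree* is a finite episodic MDP whose transition graph is a rooted tree, with three kinds of states:

- A *terminal* state has value equal to its cost.
- A *chance* state has transitions that do not depend on the action.
- A *decision* state has two terminal successors.

There are two actions, and the policy satisfies Assumption 2.1. The tree *realizes* $f$ if its root has value $f(\theta)$. We temporarily allow costs outside $[-1,1]$, since they can be rescaled.

A decision state with cost $0$ and terminal costs $1$ and $0$ has value $\gamma g(u(\theta))$, where $u(\theta)$ is the probability of the cost $1$. It follows that all values in a tree are Lipschitz.

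With an exact critic, $G_\theta=\dot V_\theta$ wherever all values are differentiable, for every choice of maximizers. At decision states this is the definition of $b$. At chance states it follows by induction, because $s\mapsto\rho(V_s;P)-QV_s$ is minimized at $s=\theta$.

Suppose we merge disjoint pairs of states, with both states of each pair at the same depth. Define the *episodic critic* $U^\circ$ by Bellman backups from the leaves to the root. After each backup, average within merged pairs, with weights proportional to the probabilities of reaching the two states. Let $V^\circ$ and $G^\circ$ be the episodic value and actor.

**Lemma B.1.** *The tree extends to an irreducible MDP in which the TD critic for the same merged pairs satisfies $\|U-V\|\le2B\|U^\circ-V^\circ\|$. Moreover, $V(x_0)=\lambda V^\circ(x_0)$ and $G(x_0)=\lambda G^\circ(x_0)$, where $\lambda\in[1,B]$ does not depend on $\theta$.*

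*Proof.* Pad all paths with zero-cost states until each has $n$ states, and then return to the root. Stationary probabilities are proportional to the probabilities of being reached in an episode.

Both $\rho$ and the averaging commute with adding a constant to all states at one depth, and such constants change neither $Q$ nor $b$. Hence, at depth $t$, each $Y\in\{V,U,G\}$ is given by $Y=Y^\circ+\gamma^{n-t}Y(x_0)$. The lemma follows with $\lambda=1/(1-\gamma^n)$. ∎

Write $\mathrm{TV}(f)$ for the total variation of $f$ on $[0,1]$.

**Lemma B.2.** *Suppose a tree with costs in $[-1,1]$ realizes $f$, and $|f|\le\delta\le1/8$ on $[0,1]$. Then there is an irreducible MDP with one merged pair whose TD critic has error at most $4B\delta$ on $[0,1]$, and*
$$\int_0^1\big(G_\theta(x_0)-\dot V_\theta(x_0)\big)\,d\theta\ge c\,\mathrm{TV}(f)-C\delta.$$
*The constants depend only on $\gamma$ and $w$. If the original logits are affine, so are the new ones.*

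*Proof.* The root moves to $x_1$ or $x_2$ with equal probabilities. State $x_1$ has cost $1$ and moves to $y$ or $z$ with equal probabilities. State $x_2$ has cost $0$ and moves to $z'$. Attach trees so that
$$V^\circ(y)=\tfrac23f(\theta),\qquad V^\circ(z)=0,\qquad V^\circ(z')=f(\theta-\eta).$$
Here $\eta>0$ is small enough that $|f(\theta-\eta)|\le2\delta$ on $[0,1]$.

Merge $z$ with $z'$. Their weights are in the ratio $1:2$, so $U^\circ(z)=\frac23f(\theta-\eta)$. Hence $\|U^\circ-V^\circ\|\le2\delta$.

Both $U^\circ$ and $V^\circ$ rank $x_1$ strictly above $x_2$. The critic is exact below depth two, so the actor is exact at depth two and at $x_2$. By (13), almost everywhere,
$$G^\circ(x_0)-\dot V^\circ(x_0)=\tfrac23\gamma^2w(w-\tfrac12)\Big(s_\eta\dot f-\frac{d|f|}{d\theta}\Big).$$
Here $s_\eta=\operatorname{sign}(f(\theta)-f(\theta-\eta))$, with any value in $[-1,1]$ allowed at a tie.

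As $\eta\downarrow0$, $s_\eta\dot f\to|\dot f|$ almost everywhere, even with the least favorable choice at ties. By dominated convergence, $\int_0^1s_\eta\dot f\ge\mathrm{TV}(f)/2$ for small $\eta$. The integral of $d|f|/d\theta$ is at most $\delta$. Now apply Lemma B.1. ∎

### B.2 Proof of Theorem 4.2, Part 2

If $\Gamma$ were constant, then $g(u)\ge u$ would force $g=1$ on $(0,1)$. By monotonicity, $\rho$ would then be the worst case. So $\Gamma$ is a nonconstant, nondecreasing Lipschitz function, and $\Gamma'(z_0)>0$ for some $z_0$.

Use one decision state with logit $z(\theta)=z_0+\frac\delta2\sin(\theta/\sqrt\delta)$. This policy satisfies Assumption 2.1. The state realizes $f=\gamma\big(\Gamma(z(\theta))-\Gamma(z_0)\big)$. For small $\delta$ we have $|f|\le\delta$ and $\mathrm{TV}(f)\ge c\sqrt\delta$. Apply Lemma B.2. ∎

### B.3 Two Constructions for Spectral Risk

Let $\rho$ now be as in Theorem 4.1. Consider trees with costs in $[-K,K]$ whose logits are affine with slopes in $[-1,1]$. Let $\mathcal R(K)$ be the closure in $C[0,1]$ of the functions that they realize.

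**Lemma B.3.** *There is a constant $C$ with the following property. Let $z\in\mathbb R$, and let $f:[0,1]\to[-1,1]$ be $1$-Lipschitz with $f''\ge-1-m(\cdot+z)$ on $(0,1)$, in the sense of distributions. Then $f\in\mathcal R(C)$.*

*Proof.* We can multiply a realized function by a nonnegative number, add a constant to it, and replace $\theta$ by $1-\theta$. We need two further operations. All of these operations pass to uniform limits.

*Addition.* Choose $u$ with $g(u)=1/2$, and let $f_1,f_2\in\mathcal R(K)$. Give a chance state the successors $f_1+2BK$ and $f_2$, with probabilities $u$ and $1-u$. The first successor is never the smaller, so the value is $\gamma\big((f_1+f_2)/2+BK\big)$. Thus $f_1+f_2\in\mathcal R(CK)$.

*Convex composition.* Let $\Phi$ be convex and piecewise linear, with knots $t_1<\dots<t_n$ and slopes $1-w=s_0\le\dots\le s_n=w$. The function $v\mapsto g(v)+1-g(v+\frac12)$ is continuous and nondecreasing on $[0,\frac12]$, and runs from $1-w$ to $w$. Choose points $0=v_0\le\dots\le v_n=\frac12$ at which it takes the values $s_0,\dots,s_n$.

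Consider a cost equal to $0$ with probability $\frac12$, and to $t-t_j$ with probability $v_j-v_{j-1}$. When exactly $j$ knots lie below $t$, the outcome $0$ has weight $g(v_j+\frac12)-g(v_j)$. The risk therefore has slope $s_j$ in $t$, so it equals $\Phi(t)$ up to a constant.

We may thus compose a member of $\mathcal R(K)$ with any convex function whose slopes lie in $[1-w,w]$, using knots in the range of that member. The result lies in $\mathcal R(CK)$, up to an additive constant. The constant $C$ does not depend on the number of knots.

*Affine and convex functions.* Choose $u_0\in(0,\frac12)$ at which the right derivative of $g$ is positive. For $0<\delta\le1$, a decision state realizes
$$\psi(\theta)=g\big(2u_0\,\sigma(\delta(\theta+1))\big).$$
For small $\delta$, this function is increasing on $[0,1]$. The ratio of its largest and smallest slopes tends to $1$ as $\delta\to0$. Fix $\delta$ so small that a positive multiple of the convex function $\psi^{-1}$ has slopes in $[1-w,w]$. For this $\delta$ we also have $\psi''\le-c_0$ on $(0,1)$, for some $c_0>0$.

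Convex composition gives $\theta\in\mathcal R(C)$, and reflection gives $-\theta\in\mathcal R(C)$. If $f_0$ is convex, $1$-Lipschitz and bounded by $1$, composition gives $\theta/2+(w-\frac12)f_0$. Addition then gives $f_0\in\mathcal R(C)$.

*The general case.* By (5), the function $f-\Gamma(\cdot+z)-(2/c_0)\psi$ is convex. Its sup norm and Lipschitz constant are bounded independently of $f$ and $z$. A decision state realizes $\Gamma(\cdot+z)$, so two additions complete the proof. ∎

**Lemma B.4.** *Let $p=1$ or $1<p<p_*$. For every $M$ there is a tree of zero-cost chance states, with each leaf labeled by one of $M$ inputs or by $0$, whose root value $\Psi$ satisfies*
$$\Psi(f_1,\dots,f_M)\ge cM^{-1/p}\max_kf_k\qquad\text{for all }f_1,\dots,f_M\ge0.$$
*The constant $c$ does not depend on $M$.*

*Proof.* For $p=1$, use one state with $M$ equally likely successors.

Let $1<p<p_*$ and $q=p/(p-1)$. Since $\varphi$ is nonconstant, its finite $L^q$ norms increase strictly with $q$. Hence $\gamma\Lambda_p>1$, with $\Lambda_p=\infty$ allowed.

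Let $\varphi_j$, $j\in\mathbb Z_d$, be the averages of $\varphi$ over $d$ equal cells. By Fatou's lemma, for large $d$,
$$\lambda:=\gamma\Big(\frac1d\sum_j\varphi_j^q\Big)^{1/q}>1.$$
Every permutation of $(\varphi_j/d)_j$ belongs to the envelope of the uniform distribution on $d$ points.

Take the uniform $d$-ary tree of depth $H$. Index its leaves by $x\in\mathbb Z_d^H$, and put $\xi(x)=\prod_t\varphi_{x_t}$. For leaf values $v(x)$ and any $y\in\mathbb Z_d^H$, the root value is at least
$$\gamma^H\,\mathbb E_x[\xi(x-y)v(x)], \tag{14}$$
where $x$ is uniform.

We have $\mathbb E\xi^q=(\lambda/\gamma)^{qH}$, and $\xi$ takes at most $(H+1)^d$ values. Hence some level set $E$, with density $\epsilon$ and value $\xi_0$, satisfies
$$\gamma^H\xi_0\epsilon\ge\lambda^H(H+1)^{-d/q}\epsilon^{1/p}\ge4\epsilon^{1/p}.$$
The last inequality holds once $H$ is fixed large enough. Since $\xi_0\epsilon\le\mathbb E\xi=1$, it follows that $\epsilon\le1/4$.

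We now choose disjoint sets of leaves greedily. If at most half the leaves have been used, averaging over translates shows that some translate of $E$ is at least half unused. Take its unused part. Each step uses a fraction at most $\epsilon$ of the leaves, so we obtain $M_0=\lfloor1/(2\epsilon)\rfloor+1\ge2$ sets.

Label the $k$th set by $f_k$, and the remaining leaves by $0$. By (14), the root value is at least $2\epsilon^{1/p}\max_kf_k\ge M_0^{-1/p}\max_kf_k$. Composing this tree with itself $\lceil\log M/\log M_0\rceil$ times proves the lemma, with $c=M_0^{-1/p}$. ∎

### B.4 Proof of the Lower Bounds in Theorem 4.1

Total variation is lower semicontinuous under uniform convergence. After rescaling costs and changing constants, Lemma B.2 therefore applies to functions in $\mathcal R(C)$.

By Lemma B.3, $\delta\sin(\theta/\sqrt\delta)\in\mathcal R(C)$. This gives $\mathcal E(\Delta)\ge c\sqrt\Delta$ with affine logits, and settles the case $p_*=1$. Assume now that $1<p<p_*$, and let $h$ be small.

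**Step 1: cells of comparable mass.** The measure $m$ has exponential tails. On the right, this follows from the factor $1-\alpha$. On the left, it follows from $\nu((0,\alpha])\le g(\alpha)\le\Lambda_{p'}\alpha^{1/p'}$, where $p'$ is any finite exponent with $\Lambda_{p'}<\infty$.

Write $m_j=m([jh,(j+1)h))$, and let $R=C\log(1/h)$ with $C$ large. The cells with $|j|>R/h$ contribute at most $h^p$ to $S_p(h)$. The cells with $m_j<h^2$ contribute at most $h^{2(p-1)}$. Both contributions are negligible, since $S_p(h)\ge ch^{p-1}$.

Divide the remaining masses into $O(\log(1/h))$ dyadic classes. One class gives a number $\mu\in(0,1]$ and a set $\mathcal J$ of $n$ integers in $[-R/h,R/h]$ such that
$$m_j\ge\mu\quad(j\in\mathcal J),\qquad n\mu^p\ge cS_p(h)/\log(1/h). \tag{15}$$

**Step 2: covering the parameter interval.** Let $N=\lfloor1/(3h)\rfloor$. Call $[3ih,3(i+1)h]$ the $i$th *site*, for $0\le i<N$. An integer shift $s$ *covers* site $i$ if $3i+1+s\in\mathcal J$.

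A uniformly random integer shift in $[-(R+1)/h,(R+1)/h]$ covers each site with probability at least $nh/(2R+3)$. Hence there are $M=\lceil(2R+3)/(nh)\rceil\le CR/(nh)$ shifts $s_1,\dots,s_M$ that together cover at least half the sites. Assign each covered site $i$ to one shift $s_{k(i)}$ that covers it.

**Step 3: one bump per covered site.** Restrict $m(\cdot+s_{k(i)}h)$ to the middle cell of site $i$, and scale it down to a measure $m^{(i)}$ of mass $\mu$. Let $\chi_i$ solve $\chi_i''=-m^{(i)}$ on the site, with zero boundary values. Extend $\chi_i$ by zero.

Then $\chi_i$ is nonnegative and $1$-Lipschitz, and $\chi_i''\ge-m^{(i)}$ everywhere. The Green function of the site shows that $\chi_i\ge\mu h/2$ at the midpoint. For any coefficients $\lambda_i\in[0,1]$, Lemma B.3 gives
$$f_k=\sum_{i:\,k(i)=k}\lambda_i\chi_i\in\mathcal R(C).$$

**Step 4: collecting the bumps.** Let $f=\Psi(f_1,\dots,f_M)$, with $\Psi$ from Lemma B.4. That tree adds no costs, so $f\in\mathcal R(C)$.

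On a covered site $i$, only one input is nonzero. By homogeneity, $f=\Psi(\mathbf e_{k(i)})\lambda_i\chi_i$ there, where $\mathbf e_k$ is the $k$th unit vector. Elsewhere $f=0$. Put $\delta_0=cM^{-1/p}\mu h/2$, with $c$ from Lemma B.4. For any $\delta\le\delta_0$, we can choose the $\lambda_i$ so that $f$ has maximum exactly $\delta$ on each covered site. Then
$$0\le f\le\delta,\qquad \mathrm{TV}(f)\ge N\delta.$$
By (15),
$$\delta_0\ge c\,h\,\big(hS_p(h)\big)^{1/p}\big/\log^{2/p}(1/h).$$

Fix $a'>a(p)$. By the definition of $\tau$, we may take $\delta=h^{1+a'}$ along a sequence $h\to0$. If $m$ has an atom, then $S_p(h)\ge c$, and this choice is allowed for all small $h$. Lemma B.2 gives
$$\mathcal E(Ch^{1+a'})\ge ch^{a'}.$$
Part 2 follows by taking $p$ close to $p_*$ and $a'$ close to $a(p)$. ∎

### B.5 Proof of Theorem 4.3

Choose disjoint intervals $I_n\subset(\frac12,\frac23)$ of lengths $l_n>0$. On $I_n$, let $\psi$ be a nonnegative sawtooth with slopes $\pm\frac14$ that vanishes at the endpoints and has height at most $\delta_n$. The numbers $\delta_n$ will be chosen below. Let $\psi=0$ elsewhere, and define
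$$t(u)=\min\{u,1-u,\tfrac14\}+\psi(u),\qquad g(u)=u+\kappa t(u).$$
Almost everywhere, $-t/(1-u)\le t'\le t/u$. Hence $t/u$ is nonincreasing, $t/(1-u)$ is nondecreasing, and both lie in $[0,1]$.

For $u\in(0,1)$, let $g_u$ be the piecewise linear function through $(0,0)$, $(u,g(u))$ and $(1,1)$. It is concave, with slopes in $[1-\kappa,1+\kappa]$. The two monotonicity properties give $g_u\le g$.

Let $\rho$ be the supremum of the spectral measures with distortions $g_u$. It is law-invariant and coherent, and its envelope densities lie in $[1-\kappa,1+\kappa]$. Its risk for a Bernoulli$(u)$ cost is $g(u)$. In particular, $w=\frac12+\frac\kappa4$ does not depend on the $\delta_n$.

Let $z_n$ be an affine map from $[0,1]$ onto $\sigma^{-1}(I_n)$. Its slope is at most $\log2<1$ in absolute value. Take a chance state with two equally likely successors, of values $(1-w)\Gamma(z_n)+1$ and $w\Gamma(-z_n)$. The first is always the larger. Up to an additive constant, the value of the state is therefore
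$$f_n(\theta)=\gamma w(1-w)\,\kappa\,\psi\big(\sigma(z_n(\theta))\big).$$
Here we used $g(u)+g(1-u)=1+\frac\kappa2+\kappa\psi(u)$ for $u\in I_n$.

Thus $|f_n|\le\delta_n$ and $\mathrm{TV}(f_n)=cl_n$. Lemma B.2 gives $\mathcal E(C\delta_n)\ge cl_n-C\delta_n$, with constants depending only on $\gamma$ and $\kappa$. Choose $\delta_n\le l_n/n$ so small that $\omega(C\delta_n)\le l_n/n$. ∎

### B.6 Proof of Proposition 5.1

Use a policy satisfying Assumption 2.1 whose probability of the first action equals $\frac12+\frac\theta{10}$ on $[0,1]$. By choosing the transitions of the two actions, a decision state can have
$$u(\theta)=u_0\pm c_1(\theta-t).$$
Here $u_0\in\{\alpha/2,\alpha\}$, $t\in[-1,2]$, and $c_1>0$ depends only on $\alpha$. Since $g(u)=\min\{u/\alpha,1\}$, we realize $\pm\theta$ and $\min\{\theta-t,0\}$ exactly, with bounded costs.

The addition operation in Lemma B.3 is exact. We can also take positive parts. Indeed, let $u_1=\min\{\alpha,1-\alpha\}$. A cost equal to $y$ with probability $u_1$, and to $0$ otherwise, has CVaR $(u_1/\alpha)y_+$. Hence each tent $(h-|\theta-t|)_+$ with $h\le1$ is realized exactly, with bounded costs.

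Take $p=1$ if $p_*=1$, and $1<p<p_*$ otherwise. Feed $O(1/h)$ adjacent tents into the tree of Lemma B.4, scaled to give equal heights as in Step 4. This realizes
$$f(\theta)=s_0\operatorname{dist}(\theta,2h\mathbb Z),\qquad s_0=ch^{1/p},$$
and any translate of $f$, on $[0,1]$.

Put $k(\theta)=f(\theta+h/2)-s_0h/2$. Away from the kinks of $f$, the function $k$ has the sign of $\dot f$. Each of $\pm f$ and $\pm k$ is a translate of $f$ plus a constant. Set $(f_1,k_1)=(f,k)$ and $(f_2,k_2)=(s_0h-f,-k)$.

Build the following tree.

- The root moves to each of $x_1,x_2,x_3$ with probability $\alpha/3$, and to $x_4$ with probability $1-\alpha$.
- For $i=1,2$, state $x_i$ moves with equal probabilities to $y_i$, of value $f_i$, or to $z_i$, of value $0$.
- State $x_3$ has value $-\gamma(2w-1)s_0\theta/2$.
- State $x_4$ has cost $-1$ and moves with equal probabilities to $z_1'$ or $z_2'$.

Merge $z_i$ with $z_i'$. The weight of $z_i'$ in its pair is a constant $\lambda_0\in(0,1)$ that depends only on $\alpha$. Give $z_i'$ the value $(f_i-k_i)/\lambda_0$. Then $U^\circ(y_i)-U^\circ(z_i)=k_i$, and the critic error is $O(s_0h)$.

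For small $h$, both $V^\circ$ and $U^\circ$ rank $x_4$ last. The root therefore gives weight $1/3$ to each of $x_1,x_2,x_3$.

Since $f_1,f_2\ge0$, the sum $V^\circ(x_1)+V^\circ(x_2)=\gamma ws_0h$ is constant. The actor, however, gives weight $w$ to whichever $f_i$ is rising, and weight $1-w$ to the one that is falling. Hence $G^\circ(x_1)+G^\circ(x_2)=\gamma(2w-1)s_0$.

All values in the tree are piecewise linear. So, apart from finitely many $\theta$,
$$G^\circ(x_0)=-\dot V^\circ(x_0)=\gamma^2(2w-1)s_0/6.$$
Rescale the costs and apply Lemma B.1. The critic error is at most $Ch^{1+1/p}$, and $s\ge ch^{1/p}$. Choosing $h$ with $Ch^{1+1/p}=\Delta$ gives $s\ge c\Delta^{1/(1+p)}$. Since $\beta=1/(1+p_*)$, the proposition follows by taking $p$ close enough to $p_*$. ∎
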